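\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fopt}{F_{\mathrm{opt}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Optimal global guarantees for sparse probability measures\\ via Bregman gradient on random faces}
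\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\ell_0$-regularized minimization over the probability simplex in $\R^n$ when the loss is convex and $L$-smooth relative to the entropy. Pan and Yan proved that a Bregman proximal gradient iteration converges to a local minimizer at the rate $O(1/k)$. Under the same assumption, we initialize their iteration on random faces of the simplex, keep their conclusions, and bound the gap to the \emph{global} minimum. The bound is minimax optimal: for every dimension, penalty and budget $q$, our method matches the best guarantee of any $q$-query first-order algorithm within $\eps L$, using $O(q\eps^{-3}\log^2 n)$ queries. We evaluate the bound in closed form up to an additive $O(L)$. For polynomial budgets and the worst penalty, the optimal gap is $\frac L2\log(n/\log n)+O(L)$. We also show that a gap of $(\frac14-\gamma)L\log n$ is NP-hard to achieve.
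\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{opt}
\Fopt=\min_{\x\in S}F(\x),\qquad F(\x)=f(\x)+\lambda\|\x\|_0,\qquad S=\{\x\in\R^n:\1_n^\top\x=1,\ \x\ge0\},
\end{equation}
where $n\ge2$, $\lambda>0$, and $f$ is convex and $L$-smooth relative to the negative entropy. Portfolio selection and hyperspectral unmixing both lead to models of this form \cite{PY}. We call $F(\x)-\Fopt$ the \emph{gap} of $\x$.

Sparsity on the simplex has been approached through sparse projections \cite{KBCK}, hard thresholding \cite{ZKKK} and nonconvex surrogates \cite{XB}. The closest work is that of Pan and Yan \cite{PY}. They solved the entropic Bregman proximal gradient (BPG) subproblem with the $\ell_0$ term exactly, and called the resulting iteration L0BPG. Their main result \cite[Theorem 4]{PY} says that it converges to a local minimizer of $F$, at the rate $O(1/k)$ once the support has settled. However, a minimizer of $f$ over any face of $S$, for example any vertex, is a local minimizer of $F$. The theorem therefore gives no information about the gap.

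Later work on Bregman methods treats convergence of the iterates \cite{CS}, linear rates under additional hypotheses \cite{CDFS}, and convergence to stationary points under a sparsity constraint \cite{CHLY}. Without the penalty, Aguirre and Ostrovskii \cite{AO} showed that deterministic first-order methods cannot beat the order $1/k$ in high dimension. The global guarantees for sparse problems that we know of need more than relative smoothness. They assume either a restricted condition number \cite{AS,LMW} or bounded curvature, as in the Frank--Wolfe method \cite{Cl,Ja}. Bounded curvature fails for Kullback--Leibler losses.

A related discrete problem is to maximize a maximum of additive set functions (an XOS function) from its values. Under a cardinality constraint, polynomially many value queries cannot give the ratio $n^{1/2-\gamma}$ \cite{MSV,Si}. For the unconstrained nonmonotone version, random sampling gives the best ratio up to a constant factor \cite{FKKY}. We borrow from these papers the ideas of sampling subsets and of hiding an additive function below a symmetric one. Their results do not apply directly to \eqref{opt}, where an algorithm sees whole gradients at arbitrary points.

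We strengthen the theorem of Pan and Yan to an optimal global statement, changing only the initialization of their algorithm. For a parameter $Q\ge1$ we define a number $\Gamma(Q)$ that depends only on $Q$, $n$ and $\lambda/L$. Theorem~\ref{main} shows that, after $O(Q\eps^{-3}\log^2n)$ evaluations of $f$ and $\nabla f$, all L0BPG iterates have gap at most $L\Gamma(Q)+3\eps L$ with any fixed confidence. Theorem~\ref{lower} shows that no randomized algorithm with at most $Q/2-1$ evaluations can guarantee a gap below $L\Gamma(Q)$. Theorem~\ref{value} gives, for $Q\ge2$,
\[
\Gamma(Q)=\log\left(1+\frac{n}{mQ}+\frac{m}{\log Q}\log\Big(1+\frac{n\log Q}{m^2}\Big)\right)+O(1),\qquad m=\max\{1,L/\lambda\}.
\]
By contrast, the algorithm of \cite{PY} can stop at a gap arbitrarily close to $L\Gamma(1)\ge L\log(n/m)$ (Theorem~\ref{single}). Finally, Theorem~\ref{np} shows that the worst-case order $L\log n$ persists outside the oracle model, unless $\mathrm P=\mathrm{NP}$.

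\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\1_T$ for the indicator vector of $T\subseteq[n]$, $\be_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. The face of $S$ indexed by $T$ is $S_T=\{\x\in S:\supp(\x)\subseteq T\}$. For $\w\ge0$ let $\w(T)=\sum_{i\in T}w_i$. If $\w(T)>0$, then $\w|_T\in S_T$ has the entries $w_i/\w(T)$ for $i\in T$. Exponentials and logarithms of vectors are entrywise. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{The Proposed Algorithm}
Subsection~\ref{s:bpg} expresses the two Bregman steps through a vector of weights. Subsection~\ref{s:alg} gives the algorithm, and Subsection~\ref{s:faces} studies the weight of a random face. The main theorem is in Subsection~\ref{s:conv}, and its bound is evaluated in Subsection~\ref{s:value}.

\subsection{The Bregman proximal gradient steps}\label{s:bpg}
Let $h(\x)=\sum_ix_i\log x_i$. On $S$, its Bregman divergence is $D_h(\x,\y)=\sum_ix_i\log(x_i/y_i)$, which is finite exactly when $\supp(\x)\subseteq\supp(\y)$. We use the assumption of \cite{PY} throughout this section.

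\begin{assumption}\label{ass}
The function $f$ is convex and continuously differentiable on a neighborhood of $S$. For all $\x,\y\in S$ with $\y>0$,
\begin{equation}\label{smooth}
f(\x)\le g_{\y}(\x):=f(\y)+\langle\nabla f(\y),\x-\y\rangle+LD_h(\x,\y).
\end{equation}
\end{assumption}

By continuity, \eqref{smooth} holds for all $\x,\y\in S$ with $\supp(\x)\subseteq\supp(\y)$. A \emph{BPG step} from $\y$ minimizes $g_{\y}$ over $S$, and an \emph{L0BPG step} minimizes $g_{\y}+\lambda\|\cdot\|_0$ over $S$. Thus our step size is $1/L$. The step sizes $\alpha<1/L$ of \cite{PY} are included, because Assumption~\ref{ass} remains true with $1/\alpha$ in place of $L$.

Put
\[
\beta=\lambda/L,\qquad m=\max\{1,1/\beta\},\qquad c_t=e^{-\beta(t-1)},\qquad \kappa=\max_{t\in[n]}tc_t .
\]
Then $\lambda t=\lambda-L\log c_t$. From $c_t\le(1+(t-1)/m)^{-1}\le m/t$ and $\beta(\lceil m\rceil-1)\le1$ we get
\begin{equation}\label{ct}
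\kappa\le m,\qquad c_t\ge1/e\quad\text{for }t\le\lceil m\rceil .
\end{equation}
To each $\y\in S$ we attach the weight vector $\w^{\y}$ with entries
\[
w_i^{\y}=y_i\exp\Big(-\frac{f(\y)+\langle\nabla f(\y),\be_i-\y\rangle}{L}\Big).
\]
It has the same support as $\y$, and $g_{\y}(\x)=L\sum_ix_i\log(x_i/w_i^{\y})$. Hence, if $\w^{\y}(T)>0$,
\begin{equation}\label{identity}
g_{\y}(\x)=-L\log\w^{\y}(T)+LD_h(\x,\w^{\y}|_T)\qquad\text{for }\x\in S_T .
\end{equation}
For nonzero $\w\ge0$ define
\begin{equation}\label{Phi}
\Phi(\w)=\max_{\emptyset\ne J\subseteq[n]}c_{|J|}\,\w(J).
\end{equation}
By \eqref{identity}, the BPG step gives $\w^{\y}|_{[n]}$. The L0BPG step gives $\y^+=\w^{\y}|_J$, where $J$ attains $\Phi(\w^{\y})$. Such a set is found by sorting; this is \cite[Theorem 1]{PY}.

Let $J$ be a maximizer in \eqref{Phi}. If $|J|\ge2$, comparing $J$ with $J\setminus\{i\}$ gives
\begin{equation}\label{entries}
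\frac{w_i}{\w(J)}\ge1-e^{-\beta}>\frac{\beta}{1+\beta}\quad(i\in J),\qquad\text{and so}\qquad |J|<1+\frac1\beta .
\end{equation}
These bounds also hold when $|J|=1$.

\begin{lemma}\label{step}
Let $\y\in S$ and $\w=\w^{\y}$.
\begin{enumerate}[i)]
\item If $\w(T)>0$, then $\min_{S_T}f\le-L\log\w(T)$.
\item $F(\y^+)\le\lambda-L\log\Phi(\w)\le F(\y)$.
\item If $1\le t\le\tau=\|\y\|_0$, then $F(\y^+)\le f(\y)+L\log(\tau/t)+\lambda t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part i) follows from \eqref{smooth} and \eqref{identity} at $\x=\w|_T$. The choice $T=J$ gives the first inequality in ii). Taking $\x=\y$ in \eqref{identity} shows that $\w(\supp(\y))\ge e^{-f(\y)/L}$. The $t$ largest entries of $\w$ carry at least the fraction $t/\tau$ of this sum, so $\Phi(\w)\ge c_t(t/\tau)e^{-f(\y)/L}$. This proves iii), and with $t=\tau$ it proves the second inequality in ii).
\end{proof}

The next estimate is standard \cite{BBT,BDX,LFN}.

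\begin{lemma}\label{bpg}
Let $\y^0,\y^1,\dots$ be generated by BPG steps, and let $\x\in S$ satisfy $\supp(\x)\subseteq\supp(\y^0)$. Then, for $k\ge0$ and $K\ge1$,
\[
f(\y^{k+1})-f(\x)\le LD_h(\x,\y^k)-LD_h(\x,\y^{k+1}),\qquad f(\y^K)-f(\x)\le\frac{LD_h(\x,\y^0)}{K}.
\]
\end{lemma}
\begin{proof}
By \eqref{smooth} and \eqref{identity}, $f(\y^{k+1})\le g_{\y^k}(\y^{k+1})=g_{\y^k}(\x)-LD_h(\x,\y^{k+1})$. Convexity gives $g_{\y^k}(\x)\le f(\x)+LD_h(\x,\y^k)$, and the first claim follows. With $\x=\y^k$ it shows that $f(\y^k)$ is nonincreasing. Summation gives the second claim.
\end{proof}

\subsection{Initialization on random faces}\label{s:alg}
The algorithm of \cite{PY} approximately minimizes $f$ over $S$ and then runs L0BPG. Algorithm~\ref{alg} performs the first phase on the faces of several random chains and continues from the best outcome.

\begin{algorithm}[ht]
\caption{L0BPG initialized on random faces}\label{alg}
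\begin{algorithmic}
\REQUIRE $L,\lambda>0$, $Q\ge1$, $\eps\in(0,1]$, $\delta\in(0,1)$.
\STATE Set $N=\lceil2Q\eps^{-1}\log(1/\delta)\rceil$, $K_0=\lceil\eps^{-1}\log n\rceil$, $\mathcal G=\{\lfloor ne^{-i\eps}\rfloor:i=0,\dots,\lfloor\eps^{-1}\log n\rfloor\}$.
\FOR{$N$ independent rounds}
\STATE Draw a uniformly random permutation $\pi$ of $[n]$.
\FOR{$\tau\in\mathcal G$}
\STATE Take $K_0$ BPG steps from the uniform distribution on $\{\pi(1),\dots,\pi(\tau)\}$, ending at $\y$.
\STATE Take one L0BPG step and record the candidate $\y^+$.
\ENDFOR
\ENDFOR
\STATE \textbf{(Selection)}: Let $\x^0$ be a candidate with the least value of $F$.
\STATE \textbf{(L0BPG)}: Set $\x^{k+1}=(\x^k)^+$ for $k=0,1,\dots$
\end{algorithmic}
\end{algorithm}

A \emph{query} is one evaluation of the pair $(f,\nabla f)$. Computing $\x^0$ takes at most
\begin{equation}\label{cost}
N|\mathcal G|(K_0+2)=O\big(Q\eps^{-3}\log^2n\,\log(2/\delta)\big)
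\end{equation}
queries, with $O(n\log n)$ further operations per query.

\subsection{The weight of a random face}\label{s:faces}
For a random variable $X\ge0$ on a finite probability space and $Q\ge1$, let
\[
A_Q(X)=\max\{\E[\xi X]:0\le\xi\le Q,\ \E\xi=1\}.
\]
This is the mean of the top $1/Q$ of the distribution, known as the conditional value at risk \cite{RU}. Replacing $\xi$ by $\E[\xi\mid X]$ shows that $\xi$ may be taken to be a function of $X$. In particular, $A_Q(X)$ depends only on the law of $X$. For any event $B$, any $a\in\R$ and any $\theta>0$,
\begin{align}
A_Q(X)&\ge\E[X1_B]/\max\{\PP(B),1/Q\},\label{A1}\\
A_Q(X)&\le a+Q\,\E(X-a)_+,\label{A2}\\
A_Q(X)&\le\theta^{-1}\log\big(Q\,\E e^{\theta X}\big),\label{A3}\\
\PP\big(X>A_Q(X)\big)&\le1/Q.\label{A4}
\end{align}
For \eqref{A1}, increase $1_B/\max\{\PP(B),1/Q\}$ to a feasible $\xi$. Inequality \eqref{A2} follows from $X\le a+(X-a)_+$. Jensen's inequality $e^{\theta\E[\xi X]}\le\E[\xi e^{\theta X}]$ gives \eqref{A3}. If \eqref{A4} failed, the event $B=\{X>A_Q(X)\}$ would violate \eqref{A1}.

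From now on, $\pi$ is a uniformly random permutation and $T_t=\{\pi(1),\dots,\pi(t)\}$.

\begin{definition}
For $Q\ge1$ and nonzero $\w\ge0$, set
\[
\Psi_Q(\w)=\max_{t\in[n]}c_t\,A_Q\big(\w(T_t)\big),\qquad
\Gamma(Q)=\max_{\w\ge0,\ \w\ne0}\ \log\frac{\Phi(\w)}{\Psi_Q(\w)}.
\]
\end{definition}

The last maximum exists because $\Phi$ and $\Psi_Q$ are positive, continuous and homogeneous of degree one. Since $\E X\le A_Q(X)\le\max X$, we have $0\le\Gamma(Q)\le\Gamma(1)$. Moreover, $\Psi_1(\w)=\kappa\,\w([n])/n$, and $\Phi(\w)\le\w([n])$ with equality for $\w=\be_1$. Hence
\begin{equation}\label{G1}
\Gamma(1)=\log(n/\kappa).
\end{equation}

A random variable may come close to its tail mean $A_Q$ only with probability much smaller than $1/Q$. The next lemma shows that the larger sets in the chain make up for this. Its proof adapts the stopping argument behind the reverse maximal inequalities of Stein \cite{St} and Gundy \cite{Gu}.

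\begin{lemma}\label{chain}
For nonzero $\w\ge0$, $t\in[n]$, $Q\ge1$ and $\eps\in(0,1]$,
\[
\PP\left(\max_{t\le j\le n}\frac{\w(T_j)}{j}\ge e^{-\eps}\,\frac{A_Q(\w(T_t))}{t}\right)\ge\frac{\eps}{2Q}.
\]
\end{lemma}
\begin{proof}
Let $V_j=\w(T_j)/j$ and $a=e^{-\eps}A_Q(V_t)>0$, and let $B$ be the event in the statement. The number $V_n$ is deterministic, so we may assume that $V_n<a$. Then $B$ is the disjoint union of the events
\[
B_j=\{V_j\ge a,\ V_i<a\text{ for all }i>j\},\qquad t\le j<n.
\]
On $B_j$ we have $V_j\le\frac{j+1}{j}V_{j+1}<2a$. Given $T_j,\dots,T_n$, the set $T_t$ is a uniformly random $t$-subset of $T_j$, so the conditional mean of $V_t$ is $V_j$. Therefore
\[
2a\,\PP(B)\ge\sum_j\E[V_j1_{B_j}]=\E[V_t1_B]\ge\E(V_t-a)_+\ge\frac{A_Q(V_t)-a}{Q}=\frac{a(e^\eps-1)}{Q}.
\]
The second inequality uses $\{V_t\ge a\}\subseteq B$, and the third is \eqref{A2}. Finally, $e^\eps-1\ge\eps$.
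\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg}}\label{s:conv}
Part i) of the following theorem is the conclusion of \cite[Theorem 4]{PY}. We reprove it briefly to cover our step size and starting point. Part ii) is the improvement.

\begin{theorem}\label{main}
\textbf{(Global guarantee)} Let Assumption~\ref{ass} hold, and let $\{\x^k\}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}[i)]
\item In every run there are $M$ and $I$ with $\supp(\x^k)=I$ for all $k\ge M$. The iterates converge to a local minimizer $\x^*$ of $F$ on $S$, with $\supp(\x^*)=I$ and $x_i^*\ge1-e^{-\lambda/L}$ for $i\in I$. For $K>M$,
\[
F(\x^K)-F(\x^*)\le\frac{L\,D_h(\x^*,\x^M)}{K-M}.
\]
\item With probability at least $1-\delta$, for all $k\ge0$,
\[
F(\x^*)\le F(\x^k)\le\Fopt+L\Gamma(Q)+3\eps L .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
i) The supports are nested, so they equal some $I$ from an index $M$ on. After that, each L0BPG step is a BPG step. By Lemma~\ref{bpg}, any cluster point $\x^*$ minimizes $f$ over $S_I$. By \eqref{entries}, $x_i^*\ge1-e^{-\beta}$ for $i\in I$. Lemma~\ref{bpg} also shows that $D_h(\x^*,\x^k)$ is nonincreasing for $k\ge M$. It tends to zero along a subsequence, so $\x^k\to\x^*$. The rate is the second estimate of that lemma.

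A point of $S$ close enough to $\x^*$ has support containing $I$. If its support is $I$, its loss is at least $f(\x^*)$. Otherwise its penalty is larger by at least $\lambda$, which exceeds the change in $f$ by continuity. Thus $\x^*$ is a local minimizer.

ii) By Lemma~\ref{step} ii), $F(\x^k)$ decreases to $F(\x^*)$, so it suffices to bound $F(\x^0)$. Since $F$ is lower semicontinuous, it has a global minimizer $\bar{\x}$ on $S$. Put $\w=\w^{\bar{\x}}$. Lemma~\ref{step} ii) gives
\begin{equation}\label{witness}
\Fopt\ge\lambda-L\log\Phi(\w).
\end{equation}
Let $t$ attain $\Psi_Q(\w)$, and let $A=A_Q(\w(T_t))$. By Lemma~\ref{chain}, with probability at least $1-(1-\eps/(2Q))^N\ge1-\delta$, some round has an index $j\ge t$ with $\w(T_j)/j\ge e^{-\eps}A/t$. Fix such a round and such an index.

Let $i$ be the largest integer with $ne^{-i\eps}\ge j$. Then $\tau=\lfloor ne^{-i\eps}\rfloor$ lies in $\mathcal G$ and satisfies $j\le\tau\le e^\eps j$. Consequently,
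\[
\frac t\tau\,\w(T_\tau)\ge e^{-2\eps}A .
\]
Let $\y$ be the result of the $K_0$ BPG steps on $T_\tau$. It has support $T_\tau$. Every point of $S_{T_\tau}$ has divergence at most $\log n$ from the uniform distribution on $T_\tau$. So Lemma~\ref{bpg}, together with Lemma~\ref{step} i) applied at $\bar{\x}$, gives
\[
f(\y)\le\min_{S_{T_\tau}}f+\eps L\le-L\log\w(T_\tau)+\eps L .
\]
Now apply Lemma~\ref{step} iii) at $\y$:
\begin{align*}
F(\x^0)\le F(\y^+)&\le-L\log\Big(\frac t\tau\,\w(T_\tau)\Big)+\lambda t+\eps L\\
&\le-L\log A+\lambda t+3\eps L=\lambda-L\log\Psi_Q(\w)+3\eps L .
\end{align*}
Subtracting \eqref{witness} completes the proof.
\end{proof}

\begin{remark}\label{onestart}
The same computation with $\tau=n$ and $tc_t=\kappa$ needs no randomness. It shows that if $\y>0$ and $f(\y)\le\min_Sf+\eps L$, then $\y^+$ has gap at most $L\Gamma(1)+\eps L$. This is a global guarantee for the single start used in \cite{PY}, at step size $1/L$.
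\end{remark}

\subsection{An explicit formula for the bound}\label{s:value}

\begin{theorem}\label{value}
Let $Q\ge2$, and put
\[
\ell=\log Q,\qquad\zeta=\frac{n\ell}{m^2},\qquad G=\frac m\ell\log(1+\zeta),\qquad R=1+\frac n{mQ}+G .
\]
Then $R/8\le e^{\Gamma(Q)}\le22R$. If $m\le n$ and $\zeta\le1$, then also $\Gamma(Q)\ge\Gamma(1)-5\zeta^{1/3}$.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $|J|=s$ and $X=|J\cap T_t|$. For $\theta>0$,
\[
\E e^{\theta X}=\sum_{H\subseteq J}(e^\theta-1)^{|H|}\,\PP(H\subseteq T_t)\le\Big(1+\frac tn(e^\theta-1)\Big)^s\le\exp\Big(\frac{st}{n}(e^\theta-1)\Big).
\]
Hence \eqref{A3} gives
\begin{equation}\label{flat}
\Psi_Q(\1_J)\le\frac1\theta\Big(\ell+\frac{s\kappa}{n}(e^\theta-1)\Big),\qquad\text{while}\qquad\Phi(\1_J)\ge sc_s .
\end{equation}
If $m>n$, then $R\le3\le3e^{\Gamma(Q)}$. Suppose that $m\le n$, and take $s=\lceil m\rceil$ and $\theta=\log(1+\zeta)$. By \eqref{ct} and \eqref{flat},
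\[
\Phi(\1_J)\ge\frac se,\qquad\Psi_Q(\1_J)\le\frac\ell\theta\Big(1+\frac sm\Big)\le\frac{2s}{G}.
\]
Thus $G\le2e\cdot e^{\Gamma(Q)}$. Next, \eqref{A2} with $a=0$ gives $\Psi_Q(\be_1)\le Q\kappa/n$, so $n/(mQ)\le e^{\Gamma(Q)}$. Together with $\Gamma(Q)\ge0$, this yields $R\le(2+2e)e^{\Gamma(Q)}\le8e^{\Gamma(Q)}$.

If also $\zeta\le1$, take instead $\theta=\zeta^{1/3}$ and $s=\lceil m\theta\rceil$. Then $c_s\ge e^{-\theta}$ and $e^\theta-1\le\theta+\theta^2$, and $\kappa\ge m/e$ by \eqref{ct}. So
\[
\Psi_Q(\1_J)\le\frac{s\kappa}{n}\Big(1+\theta+\frac{n\ell}{s\kappa\theta}\Big)\le\frac{s\kappa}{n}\big(1+(1+e)\theta\big).
\]
By \eqref{G1}, $\Gamma(Q)\ge\Gamma(1)-(2+e)\theta$, which proves the last claim.

\emph{Upper bound.} Fix a nonzero $\w\ge0$ and let $t=\lceil m\rceil\le2m$. If $t\ge n$, then $\Psi_Q(\w)\ge c_n\w([n])\ge\Phi(\w)/e$, and we are done. Otherwise, let $J$ index the $t$ largest entries of $\w$, and let $X=|J\cap T_t|$. By \eqref{entries}, a maximizer in \eqref{Phi} has at most $t$ elements, so $\Phi(\w)\le\w(J)$. By symmetry, $\E[\w(T_t)\mid X]\ge X\w(J)/t$. Using an optimal $\xi$ for $X$ that is a function of $X$, we get $A_Q(\w(T_t))\ge A_Q(X)\w(J)/t$. Hence
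\[
\frac{\Phi(\w)}{\Psi_Q(\w)}\le\frac{e\,t}{A_Q(X)}.
\]
Since $8e<22$, it remains to show that $t/A_Q(X)\le8R$.

Let $\theta=\log(1+\zeta)$. If $\theta\le1$, then $\zeta\le2\theta$, that is, $n/m\le2G$. In this case $A_Q(X)\ge\E X=t^2/n$ suffices. If $\theta>1$, put $\rho=\min\{t/2,\ell/(2\theta)\}$, so that $t/\rho\le\max\{2,4G\}\le4R$.
\begin{itemize}
\item If $\rho<1$, then \eqref{A1} with $B=\{X\ge1\}$ gives $A_Q(X)\ge\min\{1,Qt^2/n\}$. Thus $t/A_Q(X)\le\max\{t/\rho,\,n/(mQ)\}\le4R$.
\item If $\rho\ge1$, let $r=\lfloor\rho\rfloor$. Reveal $\pi(1),\pi(2),\dots$ in $r$ blocks of $\lfloor t/r\rfloor\ge t/(2r)$ draws. While fewer than $r$ draws have hit $J$, the next one hits $J$ with conditional probability at least $(t-r)/n\ge t/(2n)$. So if the first $j-1$ blocks contain at least $j-1$ hits, then the first $j$ blocks contain at least $j$ hits with conditional probability at least $1-e^{-t^2/(4nr)}\ge(1+4nr/t^2)^{-1}$. Since $r\le\ell/(2\theta)\le\ell/2$,
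\[
\PP(X\ge r)\ge(1+4nr/t^2)^{-r}\ge(1+2\zeta)^{-r}\ge e^{-2\theta r}\ge1/Q .
\]
By \eqref{A1}, $A_Q(X)\ge r\ge\rho/2$, and so $t/A_Q(X)\le8R$.\qedhere
\end{itemize}
\end{proof}

\section{Worst-Case Instances}
This section uses one family of losses to prove three lower bounds: for all first-order methods, for the algorithm of \cite{PY}, and for polynomial-time algorithms.

\subsection{Losses generated by monotone norms}
Call $Z:\R_+^n\to\R_+$ \emph{admissible} if it is continuous, convex, positively homogeneous and nondecreasing in each variable, with $Z(\z)\ge\|\z\|_\infty$ and $Z(\1_n)\le n$. Fix $\eps\in(0,1]$ and $0<\eta\le\eps/(n\log^2(4n^2/\eps))$. Define
\[
U_Z=\{\bu\in\R^n:Z(e^{\bu})\le1\},\qquad f_Z(\x)=L\max_{\bu\in U_Z}\Big(\langle\bu,\x\rangle-\frac\eta2\|\bu\|^2\Big),
\]
and $F_Z=f_Z+\lambda\|\cdot\|_0$. Without the quadratic term, $-f_Z/L$ is the entropy of a convex corner \cite{CKLMS}. A related construction, based on right Bregman--Moreau envelopes, is used in \cite{AO}. Our quadratic term provides the differentiability on the boundary of $S$ that Assumption~\ref{ass} requires.

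The set $U_Z$ is nonempty, closed and convex, and it lies in the nonpositive orthant. The unique maximizer $\bu_Z(\x)$ is the Euclidean projection of $\x/\eta$ onto $U_Z$. Thus $f_Z$ is convex and continuously differentiable on $\R^n$, with $\nabla f_Z=L\bu_Z$.

\begin{lemma}\label{hard}
Let $Z$ be admissible.
\begin{enumerate}[i)]
\item $f_Z$ satisfies Assumption~\ref{ass}.
\item If $\x\in S$ has support $T$, then $F_Z(\x)\ge\lambda-L\log\big(c_{|T|}Z(\1_T)\big)-\eps L$.
\item If $\w\ge0$ is nonzero and $Z\ge\langle\w,\cdot\rangle$, then $\min_SF_Z\le\lambda-L\log\Phi(\w)$.
\item If $Z'\ge Z$ is admissible and $Z'(e^{\bu_Z(\x)})\le1$, then $f_{Z'}$ and $f_Z$ have the same value and gradient at $\x$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Let $\x,\y\in S$ with $\y>0$. Write $\bu=\bu_Z(\y)$ and $\bu+\bv=\bu_Z(\x)$. By convexity of $Z$, the curve $s\mapsto\log((1-s)e^{\bu}+se^{\bu+\bv})$, $s\in[0,1]$, stays in $U_Z$. Differentiating at $s=0$ and using the optimality of $\bu$ gives
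\[
\sum_i(y_i-\eta u_i)(e^{v_i}-1)\le0 .
\]
Since $u_i\le0$ and $v_i\le e^{v_i}-1$, it follows that
\begin{align*}
\frac{f_Z(\x)-f_Z(\y)-\langle\nabla f_Z(\y),\x-\y\rangle}{L}
&=\langle\bv,\x\rangle-\eta\langle\bu,\bv\rangle-\frac\eta2\|\bv\|^2\\
&\le\langle\bv,\x\rangle-\eta\sum_iu_i(e^{v_i}-1)
\le\sum_i\big(x_iv_i-y_i(e^{v_i}-1)\big).
\end{align*}
The supremum of the $i$-th term over $v_i$ is $x_i\log(x_i/y_i)-x_i+y_i$. These suprema add up to $D_h(\x,\y)$.

ii) Let $\z=\1_T+\frac{\eps}{2n}\1_n$. By subadditivity, $Z(\z)\le Z(\1_T)+\eps/2$, which is at most both $e^{\eps/2}Z(\1_T)$ and $2n$. The point $\bu=\log(\z/Z(\z))$ lies in $U_Z$ and satisfies $|u_i|\le\log(4n^2/\eps)$. Hence $\frac\eta2\|\bu\|^2\le\eps/2$ and $\langle\bu,\x\rangle\ge-\log Z(\1_T)-\eps/2$. Adding the penalty gives the claim.

iii) Let $J$ attain $\Phi(\w)$, and let $\x=\w|_J$. For every $\bu\in U_Z$, Jensen's inequality gives $\langle\bu,\x\rangle\le\log\langle\x,e^{\bu}\rangle\le-\log\w(J)$. So $F_Z(\x)\le-L\log\w(J)+\lambda|J|$.

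iv) Here $\bu_Z(\x)\in U_{Z'}\subseteq U_Z$, so the two maximizers coincide.
\end{proof}

\subsection{A matching lower bound for first-order methods}
The algorithms in this subsection know $n$, $L$ and $\lambda$. They may be randomized and adaptive, may query any point of $\R^n$ at which $f$ is defined, and may compute without limit between queries.

\begin{theorem}\label{lower}
Let $Q\ge1$ and $\eps\in(0,1]$. Consider any algorithm that makes at most $q$ queries and returns $\hat{\x}\in S$. There is an $f:\R^n\to\R$ satisfying Assumption~\ref{ass} for which
\[
\PP\big(F(\hat{\x})-\Fopt\ge L\Gamma(Q)-\eps L\big)\ge1-\frac{q+1}{Q}.
\]
\end{theorem}
\begin{proof}
Let $\w$ attain $\Gamma(Q)$, scaled so that $\w([n])=n$. For a permutation $\sigma$, write $\w_\sigma=(w_{\sigma(1)},\dots,w_{\sigma(n)})^\top$. Define
\[
Z_0(\z)=A_Q\big(\langle\w_\pi,\z\rangle\big),\qquad Z_\sigma(\z)=\max\{Z_0(\z),\langle\w_\sigma,\z\rangle\}.
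\]
The function $Z_0$ is the maximum of a compact family of linear forms with nonnegative coefficients. Also, $Z_0(\z)\ge\E\langle\w_\pi,\z\rangle=\sum_iz_i$ and $Z_0(\1_n)=Z_\sigma(\1_n)=n$. So $Z_0$ and all $Z_\sigma$ are admissible. Since $Z_0(\1_T)=A_Q(\w(T_{|T|}))$, Lemma~\ref{hard} ii) and iii) give
\begin{equation}\label{two}
\min_SF_{Z_0}\ge\lambda-L\log\Psi_Q(\w)-\eps L,\qquad\min_SF_{Z_\sigma}\le\lambda-L\log\Phi(\w).
\end{equation}

Fix the random seed of the algorithm and run it on $f_{Z_0}$. Its queries and its output form a list of at most $q+1$ points. Now draw $\sigma$ uniformly. For a listed point $\x$, the vector $\z=e^{\bu_{Z_0}(\x)}$ satisfies $Z_0(\z)\le1$. By \eqref{A4},
\[
\PP\big(Z_\sigma(\z)>1\big)\le\PP\big(\langle\w_\sigma,\z\rangle>Z_0(\z)\big)\le1/Q .
\]
By a union bound and Lemma~\ref{hard} iv), with probability at least $1-(q+1)/Q$, the losses $f_{Z_\sigma}$ and $f_{Z_0}$ have the same value and gradient at every listed point. In that event, induction over the queries shows that the run on $f_{Z_\sigma}$ is identical to the run on $f_{Z_0}$. Moreover, $F_{Z_\sigma}(\hat{\x})=F_{Z_0}(\hat{\x})$. By \eqref{two}, the gap on $f_{Z_\sigma}$ is then at least $L\Gamma(Q)-\eps L$. Averaging over the seed shows that some fixed $\sigma$ achieves the stated probability.
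\end{proof}

Let $\mathcal E(q)$ be the \emph{minimax gap}. It is the infimum of all $\Delta$ for which some algorithm with $q$ queries has gap at most $\Delta$ with probability at least $2/3$, on every $f$ satisfying Assumption~\ref{ass}.

\begin{corollary}\label{minimax}
Let $n\ge2$, $L,\lambda>0$ and $q\ge1$.
\begin{enumerate}[i)]
\item Algorithm~\ref{alg} with $Q=2q+2$ has gap at most $\mathcal E(q)+3\eps L$ with probability at least $1-\delta$.
\item There is an absolute constant $C$ such that, for $q\ge Cn\log^2n$,
\begin{align*}
\mathcal E(q)&=L\log\left(1+\frac{m}{\log q}\log\Big(1+\frac{n\log q}{m^2}\Big)\right)+O(L),\\
\sup_{\lambda>0}\mathcal E(q)&=L\log\Big(1+\sqrt{n/\log q}\Big)+O(L).
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{lower} gives $\mathcal E(q)\ge L\Gamma(2q+2)$, so i) follows from Theorem~\ref{main}.

For ii), take $\eps=1$ and $\delta=1/3$. Choose $C\ge3$ so that \eqref{cost} is at most $CQ\log^2n$, and let $Q=q/(C\log^2n)\ge n$. Then $L\Gamma(2q+2)\le\mathcal E(q)\le L\Gamma(Q)+3L$. Apply Theorem~\ref{value} on both sides. In both cases the middle term of $R$ is at most $1$. Both $\log Q$ and $\log(2q+2)$ are within a constant factor of $\log q$. Multiplying $\ell$ by $b\ge1$ changes $G$ by a factor of at most $b$. This proves the first formula. For the second, $\log(1+\zeta)\le\sqrt\zeta$ gives $G\le\sqrt{n/\ell}$, while $m=\sqrt{n\ell}$ gives $G=\sqrt{n/\ell}\,\log2$.
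\end{proof}

For example, let $q=n^b$ with a fixed $b>1$. If $L/\lambda=n^\gamma$ with $0\le\gamma\le1$, the minimax gap is $(\min\{\gamma,1-\gamma\}+o(1))L\log n$. Its largest value over $\lambda$ is $\frac L2\log(n/\log n)+O(L)$, where the constant depends on $b$.

\subsection{Comparison with a single start}
The next theorem shows that Remark~\ref{onestart} is sharp, so the initialization has to be changed to obtain Theorem~\ref{main}. We use two features of \cite[Algorithm 2]{PY}. Its accelerated first phase does not move from a point at which $\nabla f$ is a multiple of $\1_n$. Its L0BPG step keeps the largest optimal support size.

\begin{theorem}\label{single}
Let $0<\alpha\le1/L$, $n\ge1+1/(\alpha\lambda)$ and $\eps\in(0,1]$. Run \cite[Algorithm 2]{PY} from $\1_n/n$ with step size $\alpha$ and a fixed rule for ordering equal entries. For some $f$ satisfying Assumption~\ref{ass}, its limit has gap at least $L\Gamma(1)-\eps L$.
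\end{theorem}
\begin{proof}
Let $Z_0(\z)=\sum_iz_i$ and $Z_j(\z)=\max\{Z_0(\z),nz_j\}$ for $j\in[n]$. For nonempty $T$, let $\x_T=\1_T/|T|$ and $\z=e^{\bu_{Z_0}(\x_T)}$. By symmetry and uniqueness, $\z$ is constant on $T$ and on its complement. The second constant is not larger than the first, since otherwise swapping two coordinates would improve the maximizer. Hence $z_j\le1/n$ whenever $j\notin T$ or $T=[n]$. In these cases, Lemma~\ref{hard} iv) shows that $f_{Z_j}$ and $f_{Z_0}$ have the same value and gradient at $\x_T$. This gradient is constant on $T$.

On each $f_{Z_j}$, the first phase therefore stays at $\1_n/n$. The first L0BPG step gives a point $\x_T$, where $T$ does not depend on $j$ and $|T|$ is the largest maximizer of $te^{-\alpha\lambda t}$ on $[n]$. By \eqref{entries} with $\alpha\lambda$ in place of $\beta$, we have $|T|<n$. Choose $j\notin T$ and $f=f_{Z_j}$. The gradient at $\x_T$ is constant on $T$, so every later step returns $\x_T$. By Lemma~\ref{hard},
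\[
F(\x_T)=F_{Z_0}(\x_T)\ge\lambda-L\log\kappa-\eps L,\qquad\Fopt\le\lambda-L\log\Phi(n\be_j)=\lambda-L\log n .
\]
The claim follows from \eqref{G1}.
\end{proof}

\begin{remark}
By Theorem~\ref{value}, \eqref{ct} and \eqref{G1},
\[
e^{\Gamma(Q)-\Gamma(1)}\le22\Big(\frac mn+\frac1Q+\frac{\log(1+\zeta)}{\zeta}\Big).
\]
Let $Q=n^b$ with a fixed $b>0$, let $m\le n$, and let $n\to\infty$. If $m/\sqrt{n\log n}\to0$, then $\Gamma(1)-\Gamma(Q)\to\infty$, so a single start loses an unbounded multiple of $L$. If $m/\sqrt{n\log n}\to\infty$, the last claim of Theorem~\ref{value} gives $\Gamma(1)-\Gamma(Q)\to0$. An accurate single start is then optimal up to $o(L)$.
\end{remark}

\subsection{Hardness for efficiently computable losses}
We now let the algorithm read a description of $f$. The proof uses the idea of Dobzinski and Vondr\'ak \cite{DV} of replacing a hidden random set by a codeword of a list-decodable code. It relies on two published results.
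\begin{itemize}
\item \emph{Weighted polynomial reconstruction} \cite{GS}. Let $p$ be prime, let $1\le d<p$, let $\bv$ be a vector of nonnegative integers indexed by $\mathbb F_p^2$, and let $t>\sqrt d\,\|\bv\|$. All polynomials of degree at most $d$ whose graph $J$ satisfies $\bv(J)\ge t$ can be listed in time polynomial in $p$ and $\|\bv\|_1$.
\item \emph{The ellipsoid method} \cite[Section 4.3]{GLS}. Suppose that a convex body has a known inner ball, a known outer ball and a weak membership oracle. Then a convex function given by an evaluation oracle can be weakly minimized over it in oracle-polynomial time. The dependence on the number of bits of accuracy is polynomial.
\end{itemize}

\begin{theorem}\label{np}
For each $\gamma\in(0,1/4)$ there is a family of instances of \eqref{opt}, satisfying Assumption~\ref{ass} with $L=1$, with the following properties. At rational $\x\in S$, both $f$ and $\nabla f$ can be computed to $b$ bits in time polynomial in $b$ and the sizes of $\x$ and the instance. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a rational point with gap at most $(\frac14-\gamma)\log n$ on every instance.
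\end{theorem}
\begin{proof}
Let $\varphi$ be a 3-CNF formula of length $d\ge2$, with variables among $\omega_1,\dots,\omega_d$. Choose a prime $p$ between $d^{\lceil1/\gamma\rceil}$ and $2d^{\lceil1/\gamma\rceil}$. Set $n=p^2$ and $\lambda=1/p$, so that $m=p$, and identify $[n]$ with $\mathbb F_p^2$. For $\omega\in\{0,1\}^d$, let $J_\omega$ be the graph of the polynomial $s\mapsto\sum_j\omega_js^j$. It has $p$ elements. The function
\[
Z(\z)=\max\Big(\{4\sqrt d\,\|\z\|\}\cup\{\z(J_\omega):\omega\text{ satisfies }\varphi\}\Big)
\]
is admissible, because $4\sqrt d\le p$. The instance is $f=f_Z$, with $\eps=1$ and $\eta=n^{-3}$.

\emph{Evaluation.} Given a nonzero rational $\z\ge0$, choose a rational $\nu$ with $3\sqrt d\,\|\z\|\le\nu\le4\sqrt d\,\|\z\|$. Put $v_i=\lfloor2pz_i/\nu\rfloor$, so that $\sqrt d\,\|\bv\|\le2p/3<p$. If $\z(J_\omega)>4\sqrt d\,\|\z\|$, then $\bv(J_\omega)>2p-p=p$. So \cite{GS} produces in polynomial time a list containing every such $\omega$. Testing the list against $\varphi$ lets us compute $Z(\z)$ to any accuracy.

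The function $Z$ is $n$-Lipschitz in the maximum norm, and $Z(e^{\bu+s\1_n})=e^sZ(e^{\bu})$. This gives a polynomial-time weak membership oracle for the intersection of $U_Z$ with any ball of polynomial radius around $\bu^\circ=-\lceil2\log n\rceil\1_n$. The set $U_Z$ contains the unit ball around $\bu^\circ$. For $\x\in S$, the distance $\|\bu_Z(\x)-\bu^\circ\|\le\|\x/\eta-\bu^\circ\|$ is polynomial in $n$. The ellipsoid method therefore approximates $f_Z(\x)$. By strong concavity, it also approximates the maximizer $\bu_Z(\x)=\nabla f_Z(\x)$.

\emph{Separation.} If $\varphi$ is unsatisfiable and $|T|=t$, then $c_tZ(\1_T)=4c_t\sqrt{dt}\le4\sqrt{d\,tc_t}\le4\sqrt{dp}$ by \eqref{ct}. Lemma~\ref{hard} ii) gives
\[
\Fopt\ge\lambda-\log(4\sqrt{dp})-1 .
\]
If $\omega$ satisfies $\varphi$, then $\Phi(\1_{J_\omega})\ge p/e$, and Lemma~\ref{hard} iii) gives
\[
\Fopt\le\lambda-\log p+1 .
\]
The two bounds differ by at least $\frac12\log(p/d)-4\ge\frac{1-\gamma}{4}\log n-4$. For large $d$, this exceeds $(\frac14-\gamma)\log n+1$. Evaluating $F$ to accuracy $1/4$ at a point with gap at most $(\frac14-\gamma)\log n$ would therefore decide whether $\varphi$ is satisfiable.
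\end{proof}

\section{Conclusion}
Started from the best of a collection of random faces, the L0BPG iteration of Pan and Yan keeps its local convergence properties and gains a global guarantee under the same assumption. This guarantee is optimal among randomized first-order methods, up to an additive $\eps L$ and a factor $O(\eps^{-3}\log^2n)$ in the number of queries.

The optimality refers to the whole class of Assumption~\ref{ass}. Subclasses can be easier: if $f$ is $L$-smooth in the $\ell_1$ norm and $\lambda\le L$, the Frank--Wolfe bounds \cite{Cl,Ja} give a gap of $O(\sqrt{L\lambda})$. We leave open how far the overhead in queries can be reduced, and whether the constant $\frac14$ in Theorem~\ref{np} can be raised to the oracle value $\frac12$.

\end{document}
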